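# STATIONARITY IN THE SEMIVECTORIAL BILEVEL OPTIMIZATION PROBLEM AND SYMBOLIC DETERMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** First order conditions for a bilevel problem with a convex vector lower level must hold at every scalarization weight of the point under test. The paper asks what it costs to check all of them. Two situations are treated: a properly efficient point of a smooth, unconstrained, strongly convex lower level, and a point of a linear lower level satisfying nondegeneracy and regularity conditions. Apart from finitely many sign conditions, one random weight almost surely decides Bouligand stationarity. The number of weights needed when they are fixed in advance is determined within a factor 4, and exactly when the weight set is a segment. For rational data, deciding stationarity exactly is polynomial-time equivalent to Edmonds' problem of deciding whether a symbolic determinant vanishes. This is already so for the minimization of a linear function over the Pareto set of strongly convex quadratic functions.

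**Key words:** *bilevel optimization, multiobjective optimization, optimization over the efficient set, stationarity, polynomial identity testing*

**Mathematics Subject Classification:** *90C29, 90C31, 90C46, 90C60*

## 1 Introduction

When the follower in a bilevel problem has several objectives, a decision of the leader is answered by a whole set of efficient solutions. The optimistic form of this problem, introduced by Bonnel and Morgan [3, 4], is

$$(\mathrm{BL}_\sigma)\qquad \min_{x,y} f(x,y)\quad\text{subject to}\quad x\in\Omega,\quad y\in\sigma\text{-ARGMIN}\{F(x,y')\mid y'\in S(x)\}.$$

Here $\Omega\subseteq\mathbb R^n$ is open, $S(x)\subseteq\mathbb R^p$, $f$ is of class $C^1$, and $F$ takes values in $\mathbb R^r$, ordered by $\mathbb R^r_+$. The symbol $\sigma\in\{\mathrm w,\mathrm e,\mathrm p\}$ selects the weakly efficient, efficient or properly efficient solutions. We consider two classes.

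- *The strongly convex class* (SC): $S(x)=\mathbb R^p$, $F$ is of class $C^2$, and all the Hessians $\nabla^2_{yy}F_i$ are positive definite. We allow $n=0$, which gives optimization over an efficient set (see [2, 20]).
- *The linear class* (LIN) of [3, Section 3.3]: $F(x,y)=C(x)y$ and $S(x)=\{y\geqslant0\mid A(x)y=b(x)\}$, with $A,b,C$ of class $C^1$.

A *weight* of a feasible point $(x_0,y_0)$ is a vector $\lambda$ of the unit simplex such that $y_0$ minimizes $\lambda^TF(x_0,\cdot)$ over $S(x_0)$. Bonnel's necessary condition [3, Theorem 4] holds for *each* such weight, taken positive if $\sigma=\mathrm p$. In class (LIN), under a relative interior condition and a rank condition, it becomes a linear system for multipliers [3, Theorem 7]. Each system is easy to solve, but there may be a continuum of them. How many must be solved, and how hard is it to decide that all are solvable?

We answer at *regular* points, defined in Section 2. In class (SC) every properly efficient point is regular. In class (LIN) regularity consists of nondegeneracy, Bonnel's relative interior condition at one weight, his rank condition extended to all weights, and a condition on the adjacent faces. Let $s-1$ be the dimension of the weight set. Let $d$ be the dimension of the space of directions, in the face of $S(x_0)$ containing $y_0$, along which all the follower's objectives have zero derivative.

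1. The multiplier systems, with finitely many sign conditions, characterize stationarity. One random weight almost surely gives the right answer (Theorem 1, Corollary 1).
2. For $s\geqslant2$ and $d\geqslant1$, the least number of weights, fixed in advance, that always give the right answer lies between
$$N^-=(s-2)\left\lfloor\frac{(d+1)^2}{4}\right\rfloor+d+1\qquad\text{and}\qquad N^+=(s-2)d^2+d+1$$
(Theorem 2). The bounds agree if $s=2$ or $d=1$. Otherwise a factor of at most 4 is left open.
3. For rational data, deciding stationarity is polynomial-time equivalent to *symbolic determinant identity testing* (SDIT): given rational square matrices $D_1,\dots,D_q$, is $\det(t_1D_1+\dots+t_qD_q)$ the zero polynomial? This holds in each class, and in class (SC) even for $n=0$, quadratic $F$ and linear $f$ (Theorem 3).

SDIT goes back to Edmonds [8]. It has a randomized polynomial-time algorithm [16], and finding a deterministic one is a long-standing problem in complexity theory [15]. Our results concern exact stationarity. The difficulty arises only if $s\geqslant2$ and $d\geqslant1$. Pareto points of this kind can persist under all small linear perturbations of the objectives [12, Remark 4.4].

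The closest earlier work is the following. Further multiplier rules for $(\mathrm{BL}_\sigma)$ are given in [6]. Dempe and Mehlitz [7], and Benko and Mehlitz [1], show that treating the weight as a variable creates artificial local minimizers, so that all weights have to be examined. A similar quantifier occurs for the Lagrange multipliers of a scalar lower level, where a constant rank condition reduces it to the vertices of the multiplier set [5, 18]. For weights the vertices do not suffice (Example 1). Checking local optimality in linear bilevel programming is NP-hard [23], whereas stationarity of a program with complementarity constraints reduces, under linear independence, to one linear system [21]. To my knowledge, neither the number of weights nor the complexity of the resulting test has been determined before.

## 2 Preliminaries

Let $\Delta=\Delta_{\mathrm w}=\{\lambda\in\mathbb R^r_+\mid\sum_i\lambda_i=1\}$ and $\Delta_{\mathrm p}=\Delta\cap\operatorname{int}\mathbb R^r_+$. The elements of $\Delta_{\mathrm p}$ are called *positive*. Denote by $\Gamma_\sigma$ the feasible set of $(\mathrm{BL}_\sigma)$, so that $\Gamma_{\mathrm p}\subseteq\Gamma_{\mathrm e}\subseteq\Gamma_{\mathrm w}$. For $\sigma\in\{\mathrm w,\mathrm p\}$, we have $(x,y)\in\Gamma_\sigma$ iff $y$ minimizes $\lambda^TF(x,\cdot)$ over $S(x)$ for some $\lambda\in\Delta_\sigma$ (see [17] or [3, Theorem 1]).

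Fix $(x_0,y_0)\in\Gamma_{\mathrm p}$. This point is (Bouligand) *stationary* for $(\mathrm{BL}_\sigma)$ if $\nabla f(x_0,y_0)$ is nonnegative on the contingent cone of $\Gamma_\sigma$ at $(x_0,y_0)$. Every local minimizer is stationary.

We describe both classes in common local coordinates $(u,v)$.

- In class (SC), put $u=(x,y)$, $R(u)=\nabla_yF(x,y)$, $I=\{1,\dots,p\}$ and $J=\emptyset$. There is no variable $v$.
- In class (LIN), we always assume that $A(x_0)$ has a basis $B$ with $y_{0B}>0$. This follows from hypotheses (H1), (H2) of [3]. Let $\hat B$ be the complement of $B$, $I=\{i\in\hat B\mid y_{0i}>0\}$ and $J=\hat B\setminus I$. Eliminate $y_B$ from $A(x)y=b(x)$, and put $u=(x,y_I)$, $v=y_J$. Let
$$R(u)=C(x)_{\hat B}-C(x)_BA(x)_B^{-1}A(x)_{\hat B}$$
be the matrix of reduced costs.

In both cases $R$ is of class $C^1$, and the given point has coordinates $(u_0,0)$. By the optimality conditions of the scalarized lower level, a nearby point $(u,v)$ belongs to $\Gamma_\sigma$, $\sigma\in\{\mathrm w,\mathrm p\}$, iff some $\lambda\in\Delta_\sigma$ satisfies

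$$\lambda^TR(u)_I=0,\qquad\lambda^TR(u)_J\geqslant0,\qquad v\geqslant0,\qquad\lambda^TR(u)_Jv=0.\tag{1}$$

Subscripts on $R$ select columns. The *weight set* of the point is therefore the polytope

$$\Lambda=\{\lambda\in\Delta\mid\lambda^TR(u_0)_I=0,\ \lambda^TR(u_0)_J\geqslant0\}.$$

Put $s=\dim\Lambda+1$ and $K=\ker R(u_0)_I$, and call $d=\dim K$ the *defect* of the point. Define a linear map $M(\lambda)$ on $K$, depending linearly on $\lambda$, by

$$M(\lambda)\mu=\nabla_u\big(\lambda^TR(u)_I\,\mu\big)\big|_{u=u_0}.$$

Let $g$ and $h$ be the gradients of $f$ at $(u_0,0)$ with respect to the coordinates $u$ and $v$. The *multiplier rule* holds at $\lambda$ if

$$\exists\mu\in K,\qquad g+M(\lambda)\mu=0.\tag{2}$$

Denote by $Z$ the set of $\lambda\in\Lambda$ satisfying (2), and let

$$J^*=\{j\in J\mid\lambda^TR(u_0)_j=0\text{ for some }\lambda\in\Lambda\}.$$

The point is called *regular* if:

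- (R1) some positive $\lambda\in\Lambda$ satisfies $\lambda^TR(u_0)_J>0$;
- (R2) $M(\lambda)$ is injective for every $\lambda\in\Lambda$;
- (R3) for each $j\in J^*$, some positive $\lambda\in\Lambda$ satisfies $\lambda^TR(u_0)_j=0$.

Under (R1), every $\lambda\in\operatorname{ri}\Lambda$ is positive and satisfies $\lambda^TR(u_0)_J>0$, and

$$\operatorname{span}\Lambda=\{\lambda\in\mathbb R^r\mid\lambda^TR(u_0)_I=0\}.\tag{3}$$

**Remark 1.** In class (SC) every point of $\Gamma_{\mathrm p}$ is regular. Indeed $J=\emptyset$, and the $y$-component of $M(\lambda)\mu$ is $\sum_i\lambda_i\nabla^2_{yy}F_i(x_0,y_0)\mu$.

In class (LIN), (R1) is condition (26) of [3] at one weight. For $\lambda\in\operatorname{ri}\Lambda$, injectivity of $M(\lambda)$ is condition (28) there, and (2) is the system (47)–(49) after elimination of $\rho,\eta,\pi$. Condition (R3) holds, for instance, when all the weights are positive.

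We shall use three classical facts.

- *Borsuk–Ulam theorem* [19]. A continuous odd map from a sphere centered at $0\in\mathbb R^N$ to $\mathbb R^k$, $k<N$, has a zero.
- *Faddeev–Le Verrier recursion* [10, Chapter IV]. For an $m\times m$ matrix $D$, put $N_0=\mathrm{Id}$ and $N_k=DN_{k-1}-\frac1k\operatorname{tr}(DN_{k-1})\,\mathrm{Id}$. Then $\operatorname{tr}(DN_{m-1})=(-1)^{m-1}m\det D$.
- *Schwartz–Zippel lemma* [22]. A nonzero polynomial of degree $d$ vanishes on at most a fraction $d/k$ of the grid $\{1,\dots,k\}^s$.

## 3 Testing the Optimality Conditions

### 3.1 Some Results about Matrix Pencils

A *definite triple* $(H,a,c)$ of order $d+1$ consists of vectors $a\neq0$ and $c$ in $\mathbb R^{d+1}$, and a pencil $H(\lambda)=\sum_{i=1}^r\lambda_iH_i$ whose matrices $H_i$ are symmetric positive definite of order $d+1$. We associate to it the function

$$\psi(\lambda)=c^TH(\lambda)^{-1}a,\qquad\lambda\in\Delta.$$

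An affine function on $\Delta$ is the restriction of a linear one, so pencils may be specified by affine entries.

The first lemma encodes an arbitrary symbolic determinant in a definite triple. Simply symmetrizing a linear recursion for the determinant would add to $\psi$ terms that need not vanish with the determinant. We prevent this by first turning each step of the recursion into a multiple of an isometry. The idea combines dilation, in the spirit of Halmos [11], with Feynman's clock construction [9]. A clock is applied to matrix inversion in [14].

**Lemma 1.** *Let $D_1,\dots,D_q$ be rational $m\times m$ matrices, $r=q+2$, and $D(\lambda)=\sum_{i\leqslant q}\lambda_iD_i$. One can compute in polynomial time a rational definite triple such that the eigenvalues of all the $H_i$ lie in $[1,2]$ and*

$$\forall\lambda\in\Delta,\qquad\psi(\lambda)=0\iff\det D(\lambda)=0.$$

*Proof.* Apply the Faddeev–Le Verrier recursion to $D=D(\lambda)$. List the number $1$, the entries of $N_0,\dots,N_{m-1}$, and $\operatorname{tr}(DN_{m-1})$. This list has $\nu=m^3+2$ terms. Each term after the first is a linear combination of earlier ones, whose coefficients are affine functions of $\lambda$ defined over $\mathbb Q$. Hence, starting from $\xi=e_1\in\mathbb R^\nu$, a sequence of $T\leqslant\nu^2$ instructions

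$$\xi\leftarrow\xi+\ell(\lambda)\,\xi_je_k\qquad(j<k,\ \ell\text{ affine})\tag{4}$$

ends with $\xi_\nu=(-1)^{m-1}m\det D(\lambda)$.

Regard $V_\tau=\mathbb R^\nu\times\mathbb C^{2\nu\tau}$, $0\leqslant\tau\leqslant T$, as real Euclidean spaces. If (4) is instruction number $\tau$, define $U_\tau:V_{\tau-1}\to V_\tau$ by

$$U_\tau(\xi;w)=\Big(\xi+\ell\xi_je_k\,;\ \ \xi-\ell\xi_je_k,\ \ (1+\mathrm i)\,\ell\,(\xi-\xi_je_j),\ \ \big(1+\ell+\mathrm i(1-\ell)\big)w\Big).$$

Its real matrix is affine in $\lambda$, and its first component performs (4). Moreover

$$|U_\tau(\xi;w)|^2=2|\xi|^2+2\ell^2\xi_j^2+2\ell^2(|\xi|^2-\xi_j^2)+2(1+\ell^2)|w|^2.$$

Thus $U_\tau^TU_\tau=\omega_\tau\mathrm{Id}$, with $\omega_\tau=2(1+\ell^2)>0$.

Let $Q(\lambda)$ be the symmetric matrix on $V_0\oplus\dots\oplus V_T$ having the blocks $U_\tau$ just below the diagonal, their transposes just above it, and zeros elsewhere. Let $\rho$ be the largest sum of the absolute values of the entries of $Q$ at a vertex of $\Delta$. Put

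$$H(\lambda)=\frac{3\rho\,\mathrm{Id}-Q(\lambda)}{2\rho},\qquad a=e_1\in V_0,\qquad c=(e_\nu;0)\in V_T.$$

These data are computable in polynomial time, and the eigenvalues of $H(\lambda)$ lie in $[1,2]$ for $\lambda\in\Delta$.

Fix $\lambda\in\Delta$, and let $\pi_0=a$, $\pi_\tau=U_\tau\pi_{\tau-1}$. These vectors are nonzero and lie in different blocks. Omitting terms whose index is outside $\{0,\dots,T\}$, we have

$$Q\pi_\tau=\pi_{\tau+1}+\omega_\tau\pi_{\tau-1}.$$

Their span is therefore invariant under $H$, so $H^{-1}a=\sum_\tau\gamma_\tau\pi_\tau$ for some reals $\gamma_\tau$. Applying $H$ and comparing coefficients gives

$$\gamma_{\tau-1}=3\rho\gamma_\tau-\omega_{\tau+1}\gamma_{\tau+1}\qquad(1\leqslant\tau\leqslant T),$$

the last term being absent for $\tau=T$. If $\gamma_T$ were zero, all the $\gamma_\tau$ would be zero, contradicting $a\neq0$. Finally,

$$\psi(\lambda)=\gamma_T\,c^T\pi_T=(-1)^{m-1}m\,\gamma_T\det D(\lambda).\qquad\square$$

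In the next two lemmas, $\Lambda_0\subseteq\Delta$ is a polytope of dimension $s-1\geqslant1$, $d\geqslant1$ is an integer, and $N^\pm$ are the numbers defined in the Introduction.

**Lemma 2.** *If $W\subset\Lambda_0$ has fewer than $N^-$ elements, there is a definite triple of order $d+1$ whose function $\psi$ vanishes on $W$ but not identically on $\Lambda_0$.*

*Proof.* Let $k=\lfloor(d+1)/2\rfloor$ and $l=d+1-k$, so that $N^-=(s-2)kl+k+l$. Among the coordinates of $\lambda$, choose $t_1,\dots,t_{s-1}$ forming an affine coordinate system on the affine hull of $\Lambda_0$. Put $t'=t_1$ if $s=2$, and $t'=t_2$ otherwise. Define

$$\alpha_i=t_1+i\quad(1\leqslant i\leqslant k),\qquad\beta_j=t'+k+j\quad(1\leqslant j\leqslant l).$$

These functions are at least $1$ on $\Delta$. For a $k\times l$ matrix $X$ whose entries are affine functions of $t_1,\dots,t_{s-1}$, put

$$H_X=\begin{bmatrix}\operatorname{diag}(\alpha_i)&X\\X^T&\operatorname{diag}(\beta_j)\end{bmatrix},\qquad a=\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\qquad c=\begin{bmatrix}0\\\mathbf 1\end{bmatrix}.$$

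For small $X$ this is a definite triple. Conjugation by $\operatorname{diag}(\mathrm{Id},-\mathrm{Id})$ shows that $\psi_{-X}=-\psi_X$. The Neumann series gives, uniformly on $\Lambda_0$,

$$\psi_X=-\mathcal LX+O(\|X\|^2),\qquad\mathcal LX=\sum_{i,j}\frac{X_{ij}}{\alpha_i\beta_j}.\tag{5}$$

The range of the linear map $\mathcal L$ contains the functions $1/\alpha_i$ and $1/\beta_j$. If $s\geqslant3$, it also contains $1/(\alpha_i\beta_j)$ and $t_\kappa/(\alpha_i\beta_j)$ for $3\leqslant\kappa\leqslant s-1$. These $N^-$ functions are linearly independent on $\Lambda_0$. For $s=2$ they have distinct poles. For $s\geqslant3$ they are distinct products of members of the independent families $\{1,1/\alpha_i\}$, $\{1,1/\beta_j\}$ and $\{1,t_3,\dots,t_{s-1}\}$, which involve disjoint sets of variables.

Hence $\mathcal L$ is injective on some space of matrices $X$ of dimension $N^-$. By (5), on a sufficiently small sphere of this space no $\psi_X$ vanishes identically on $\Lambda_0$. By the Borsuk–Ulam theorem, the odd map $X\mapsto(\psi_X(\lambda))_{\lambda\in W}$ has a zero on that sphere. □

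The opposite estimate uses the dimension argument of Heintz and Schnorr [13].

**Lemma 3.** *Almost every family of $N^+$ points of $\Lambda_0$ has the following property. If $D(\lambda)$ is any $d\times d$ matrix depending linearly on $\lambda$, and $\det D$ vanishes on the family, then $\det D$ vanishes on $\Lambda_0$.*

*Proof.* Take linear coordinates $t_1,\dots,t_s$ on $\operatorname{span}\Lambda_0$. Let $\mathcal V$ be the Zariski closure of the set of forms $\det(\sum t_iD_i)$ with complex $d\times d$ matrices $D_i$. It is a cone. The tuples with $D_1$ invertible and $D_1^{-1}D_2$ diagonalizable are dense, and their forms can be written

$$\gamma\det\Big(t_1\mathrm{Id}+t_2\operatorname{diag}(\delta_1,\dots,\delta_d)+\sum_{i\geqslant3}t_iD_i'\Big).$$

Counting parameters gives $\dim\mathcal V\leqslant1+d+(s-2)d^2=N^+$.

Given an algebraic cone of forms of positive dimension, choose a nonzero form in each irreducible component. For almost every $\lambda\in\Lambda_0$ none of the chosen forms vanishes at $\lambda$. Intersecting the cone with the hyperplane $\{P\mid P(\lambda)=0\}$ then lowers its dimension. After at most $N^+$ such steps, $\mathcal V$ is reduced to $\{0\}$. The families achieving this form an open set, by compactness of the unit sphere of $\mathcal V$. By Fubini's theorem this set has full measure. □

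### 3.2 Application to the Bilevel Problem $(\mathrm{BL}_\sigma)$

**Theorem 1.** *Let $(x_0,y_0)$ be a regular point of a problem of class* (SC) *or* (LIN)*, and let $\sigma\in\{\mathrm w,\mathrm e,\mathrm p\}$.*

A. *The point is stationary for $(\mathrm{BL}_\sigma)$ iff $Z=\Lambda$ and*

$$h_j\geqslant0\qquad\forall j\in J^*.\tag{6}$$

B. *If $Z\neq\Lambda$, there is a $d\times d$ matrix $D(\lambda)$, linear in $\lambda$, whose determinant vanishes on $Z$ but not identically on $\Lambda$. (For $d=0$ the determinant is $1$.)*

*Proof.* A. It is enough to prove sufficiency for $\sigma=\mathrm w$ and necessity for $\sigma=\mathrm p$.

Assume that $Z=\Lambda$ and (6) holds. Let $(\dot u,\dot v)$ be a contingent direction to $\Gamma_{\mathrm w}$. There exist $\varepsilon_k\downarrow0$ and points

$$(u_k,v_k)=(u_0,0)+\varepsilon_k(\dot u,\dot v)+o(\varepsilon_k)$$

satisfying (1) with some $\lambda_k\in\Delta$. Along a subsequence, $\lambda_k\to\lambda\in\Lambda$. For $\mu\in K$,

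$$0=\lambda_k^TR(u_k)_I\,\mu=\lambda_k^T\big(R(u_k)_I-R(u_0)_I\big)\mu.$$

Dividing by $\varepsilon_k$ and passing to the limit gives $\langle M(\lambda)\mu,\dot u\rangle=0$. By (2), $\langle g,\dot u\rangle=0$. Moreover $\dot v\geqslant0$. If $j\in J\setminus J^*$, then $\lambda_k^TR(u_k)_j>0$ for large $k$, so $\dot v_j=0$. Hence $\langle g,\dot u\rangle+\langle h,\dot v\rangle\geqslant0$.

Conversely, assume stationarity for $\sigma=\mathrm p$. For $j\in J^*$, (R3) and (1) show that $(u_0,te_j)\in\Gamma_{\mathrm p}$ for small $t>0$. This gives (6).

Let $\lambda\in\operatorname{ri}\Lambda$, and consider $\Theta(u,\lambda')=R(u)_I^T\lambda'$ for $\lambda'\in\mathbb R^r$. The adjoint of $\nabla\Theta(u_0,\lambda)$ is

$$\mu\mapsto\Big(\nabla_u\big(\lambda^TR(u)_I\,\mu\big)\big|_{u=u_0},\ R(u_0)_I\,\mu\Big),$$

which is injective by (R2). So $\Theta^{-1}(0)$ is, near $(u_0,\lambda)$, a $C^1$ manifold with tangent space $\ker\nabla\Theta(u_0,\lambda)$. Its nearby points $(u,\lambda')$ satisfy $\lambda'>0$ and $\lambda'^TR(u)_J>0$. After normalizing $\lambda'$, (1) gives $(u,0)\in\Gamma_{\mathrm p}$. Stationarity therefore implies that $(g,0)$ is orthogonal to the tangent space. It then lies in the range of the adjoint, which is (2).

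Thus $\operatorname{ri}\Lambda\subseteq Z$. By (R2),

$$Z=\{\lambda\in\Lambda\mid\operatorname{rank}[M(\lambda)\ \ g]\leqslant d\}.\tag{7}$$

This set is closed, so $Z=\Lambda$.

B. Let $\lambda^*\in\Lambda\setminus Z$. Then $g\neq0$. Let $\Pi$ be the orthogonal projection onto $g^\perp$. By (R2), a weight $\lambda$ belongs to $Z$ iff $\Pi M(\lambda)$ is not injective. Choose a left inverse $\Pi'$ of $\Pi M(\lambda^*)$, and take $D(\lambda)=\Pi'\Pi M(\lambda)$. □

Since stationarity of a regular point does not depend on $\sigma$, we omit $\sigma$ from now on.

**Corollary 1.** *Let $(x_0,y_0)$ be a regular point satisfying* (6).

(i) *If the point is stationary,* (2) *holds at every weight. Otherwise* (2) *fails at almost every weight.*

(ii) *Suppose that, for one $\lambda_0\in\Lambda$, the triple $(x_0,y_0,\lambda_0)$ is a local minimizer of the scalarized bilevel problem in which $\lambda\in\Delta$ is an upper level variable. Then $(x_0,y_0)$ is stationary.*

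*Proof.* Assertion (i) follows from Theorem 1. In (ii), $(x_0,y_0,\lambda)$ is also a local minimizer for every $\lambda\in\operatorname{ri}\Lambda$ near $\lambda_0$. The Lagrange rule on the manifold $\Theta^{-1}(0)$ gives (2) at these weights. They form a set of positive measure in $\Lambda$, so (i) applies. □

Next we show that every definite triple arises from a bilevel problem.

**Proposition 1.** *Let $(H,a,c)$ be a definite triple of order $d+1$. Let $\Lambda_0\subseteq\Delta$ be a polytope of positive dimension containing a positive vector. There is a problem of class* (LIN)*, with $n=d+1$, $f$ linear, $C$ affine and $S(x)$ a fixed cube, having a regular point of defect $d$ at which* (6) *holds and*

$$\Lambda=\Lambda_0,\qquad Z=\{\lambda\in\Lambda_0\mid\psi(\lambda)=0\}.\tag{8}$$

*If $\Lambda_0$ is the intersection of $\Delta$ with a proper linear subspace, there is also such a point in a problem of class* (SC) *with $n=0$, $f$ linear and $F$ quadratic.*

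*Proof.* Write $\Lambda_0=\{\lambda\in\Delta\mid\lambda^TE=0,\ \lambda^TG\geqslant0\}$. Here the columns $E_1,\dots,E_k$ of $E$ form a basis of $(\operatorname{span}\Lambda_0)^\perp$, and the columns of $G$ define those facets of $\Lambda_0$ which contain a positive vector. Every other facet is defined by an inequality $\lambda_i\geqslant0$. Either matrix may be empty. Let the columns of $P$ form a basis of $a^\perp$.

For class (LIN), let $z=(z',z'',z''')$ range over a unit cube, written in standard form with the slack variables as the basis $B$. Put

$$F_i(x,z)=x^TH_iPz'+(Ez''+Gz''')_i,\qquad f(x,z)=c^Tx.$$

Consider the point where $x=0$, $z'''=0$, and all the coordinates of $z'$ and $z''$ equal $1/2$. There $R(u_0)_I=[0\ \ E]$ and $R(u_0)_J=G$. Hence $\Lambda=\Lambda_0$, $K=\mathbb R^d\times\{0\}$, and

$$M(\lambda)(\mu',0)=(H(\lambda)P\mu',0),\qquad g=(c,0),\qquad h=0.$$

Conditions (R1) and (R3) hold by the choice of $G$, and (R2) holds because $H(\lambda)$ is invertible. Relation (2) says that $H(\lambda)^{-1}c\in a^\perp$, that is, $\psi(\lambda)=0$.

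For class (SC), we have $\Lambda_0=\{\lambda\in\Delta\mid\lambda^TE=0\}$ and $k\geqslant1$. For $y=(y',y''_2,\dots,y''_k)\in\mathbb R^{d+1}\times\mathbb R^{k-1}$, put

$$F_i(y)=\tfrac12y'^TH_iy'+\tfrac12|y''|^2-E_{i1}\,a^Ty'-\sum_{j=2}^kE_{ij}y''_j,\qquad f(y)=c^Ty'.$$

The point $y_0=0$ has weight set $\Lambda_0$, so it is properly efficient and regular. Here $K=a^\perp\times\{0\}$, $M(\lambda)(\mu',0)=(H(\lambda)\mu',0)$ and $g=(c,0)$. So (8) holds again. □

**Theorem 2.** *Let $\Lambda_0\subseteq\Delta$ be a polytope of dimension $s-1\geqslant1$ containing a positive vector, and let $d\geqslant1$.*

A. *Almost every family $W$ of $(s-2)d^2+d+1$ points of $\Lambda_0$ has the following property. For every problem of either class, and every regular point with weight set $\Lambda_0$ and defect $d$, the point is stationary iff* (6) *holds and* (2) *holds at each weight of $W$.*

B. *Let $W\subset\Lambda_0$ have fewer than $(s-2)\lfloor(d+1)^2/4\rfloor+d+1$ elements. Then some problem of class* (LIN) *has a regular point, with weight set $\Lambda_0$ and defect $d$, which satisfies* (6)*, satisfies* (2) *on $W$, and is not stationary. If $\Lambda_0$ is the intersection of $\Delta$ with a proper linear subspace, the same is true in class* (SC)*, with $n=0$, $f$ linear and $F$ quadratic.*

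*Proof.* A. Take $W$ as in Lemma 3. If $W\subseteq Z$ and $Z\neq\Lambda$, the matrix of Theorem 1.B contradicts that lemma. So $W\subseteq Z$ is equivalent to $Z=\Lambda$, and Theorem 1.A applies.

B. Apply Proposition 1 to the triple of Lemma 2. Then $W\subseteq Z\neq\Lambda$, so the point is not stationary by Theorem 1.A. □

### 3.3 The Case when the Data are Rational

Denote by STAT the problem of deciding whether a regular point is stationary, given rational $R(u_0)$, $\nabla R(u_0)$, $g$ and $h$. These quantities can be computed in polynomial time in the following two special cases, whose inputs are a rational point and the rational coefficients of the problem.

- STAT-Q: the problem is of class (SC), with $n=0$, $f$ linear and $F$ quadratic, and $y_0$ is properly efficient.
- STAT-L: the problem is of class (LIN), with $f$ linear, $C$ affine and $S(x)$ a fixed cube, and the point is regular.

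The hypotheses of STAT-Q can be verified in polynomial time. In STAT and STAT-L, regularity is assumed and need not be verified.

**Theorem 3.** *The problems* STAT, STAT-Q, STAT-L *and* SDIT *are equivalent under polynomial-time many-one reductions. This remains true if* STAT-Q *is restricted to instances where all the Hessians have their eigenvalues in $[1,2]$, and where either $y_0$ is not stationary or $f$ is constant on the Pareto set.*

*Proof.* We first reduce STAT to SDIT. Compute $J^*$ by linear programming. If (6) fails, output a fixed negative instance.

Otherwise compute rational bases of $K$ and of the space (3), and write $\lambda=\lambda(t)$, $t\in\mathbb R^s$, in the second basis. By Theorem 1.A and (7), the point is stationary iff all the minors of order $d+1$ of $[M(\lambda)\ \ g]$ vanish on $\Lambda$. These minors are forms of degree $d$ in $t$, and the cone over $\Lambda$ has nonempty interior in the space (3). So stationarity is equivalent to

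$$\operatorname{rank}[M(\lambda(t))\ \ g]\leqslant d\qquad\forall t\in\mathbb R^s.\tag{9}$$

If this matrix has at most $d$ rows, output a fixed positive instance. Otherwise multiply $g$ by a new indeterminate, and complete the matrix to a square one with columns of distinct new indeterminates. Independent columns can always be completed to a basis. Hence the resulting determinant vanishes identically iff (9) holds.

It remains to reduce SDIT to the two special cases. Given $D_1,\dots,D_q$, take the triple of Lemma 1 and

$$\Lambda_0=\{\lambda\in\Delta\mid\lambda_{q+1}=\lambda_{q+2}\}.$$

Both constructions of Proposition 1 apply, with $E=e_{q+1}-e_{q+2}$ and $G$ empty, and take polynomial time. By Theorem 1.A, (8) and Lemma 1, the constructed point is stationary iff $\det(\sum_{i\leqslant q}\lambda_iD_i)$ vanishes on $\Lambda_0$. The projection of $\Lambda_0$ onto the first $q$ coordinates has nonempty interior. So this happens iff the determinant is the zero polynomial.

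In the quadratic instance, the Hessians are the matrices $H_i$ and the Pareto points are

$$y(\lambda)=(\lambda_{q+1}-\lambda_{q+2})H(\lambda)^{-1}a,\qquad\lambda\in\Delta.$$

Thus $f(y(\lambda))=(\lambda_{q+1}-\lambda_{q+2})\psi(\lambda)$. If the determinant is the zero polynomial, $f$ vanishes on the whole Pareto set. □

**Corollary 2.** (i) STAT *has a randomized polynomial-time algorithm which accepts every stationary point and rejects every other point with probability at least $1/2$.*

(ii) STAT *has a deterministic polynomial-time algorithm when $s$ or $d$ is bounded, in particular for a bounded number of objectives.*

(iii) *If* STAT-Q *or* STAT-L *has a deterministic polynomial-time algorithm, then* $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ *or the permanent has no arithmetic formulas of polynomial size over $\mathbb Q$.*

*Proof.* Check (6) first. For (i), test the rank in (9) at a random point of $\{1,\dots,2d+1\}^s$ and use the Schwartz–Zippel lemma. For (ii), test it at the $\binom{s+d-1}{d}$ points of $\mathbb N^s$ with coordinate sum $d$, since a form of degree $d$ is determined by its values there. For (iii), Theorem 3 gives $\mathrm{SDIT}\in\mathrm P$, and Kabanets and Impagliazzo [15] proved that this implies the stated alternative. □

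**Remark 2.** Regularity can be dispensed with if one asks only about Bonnel's necessary condition. Suppose that one positive weight satisfying (26) and (28) of [3] is supplied. The positive weights satisfying both conditions are then the $\lambda\in\operatorname{ri}\Lambda$ with $M(\lambda)$ injective, and they are dense in $\Lambda$. So his system (47)–(49) is solvable at all of them iff (9) holds. By the proof of Theorem 3, this question is also equivalent to SDIT.

Two examples conclude the paper. The first shows that the vertices of $\Lambda$ do not suffice. The second shows that (R2) cannot be dropped from Corollary 1.

**Example 1.** Minimize $f(y)=y_3$ over the Pareto set in $\mathbb R^3$ of

$$F_1=|y|^2+y_1y_2,\qquad F_2=|y|^2+y_2y_3-y_1,\qquad F_3=|y|^2+y_2y_3+y_1.$$

At $y_0=0$ we have $\Lambda=\{\lambda\in\Delta\mid\lambda_2=\lambda_3\}$ and $s=d=2$. This is the construction of Proposition 1 with $a=e_1$, $c=e_3$ and, writing $t=\lambda_1$,

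$$H(\lambda)=\begin{bmatrix}2&t&0\\t&2&1-t\\0&1-t&2\end{bmatrix},\qquad\psi(\lambda)=\frac{t(1-t)}{\det H(\lambda)}.$$

The multiplier rule holds at both end points of $\Lambda$ and nowhere else. Accordingly, the weight $(\frac12,\frac14-\varepsilon,\frac14+\varepsilon)$ gives a Pareto point at distance $O(\varepsilon)$ from $y_0$ with $f=-\varepsilon/14$. In agreement with Theorem 2, a third weight is needed to detect this.

**Example 2.** Fix $\theta\in\,]0,1[$. Let $x\in\mathbb R$, $z\in[0,1]$, $f(x,z)=x$ and

$$F(x,z)=\big((1-\theta)xz,\ -\theta xz\big).$$

For $\lambda\in\Delta$ the scalarized objective is $(\lambda_1-\theta)xz$. The weight with $\lambda_1=\theta$ makes every pair $(x,z)$ feasible, so $(0,\frac12)$ is not stationary. At this point $\Lambda=\Delta$, and (R1) and (R3) hold. Both the injectivity of $M(\lambda)$ and the multiplier rule hold at every weight except $(\theta,1-\theta)$. A random weight therefore gives the wrong answer with probability one.
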